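# WHAT IS THE OPTIMAL TARGET TRANSFORM FOR A TRAINED LEARNER? RECIPROCITY AND A FOURTH-ROOT LAW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The best transform of a regression target depends on where the trained model makes its errors. Existing theory postulates this allocation. We derive it exactly for constant-step stochastic gradient descent with any normalized universal kernel, including those of wide neural networks, on any input distribution. The long-run error at an input is an average of the label noise over all inputs, and the averaging is reciprocal: one input affects a second as much as the second affects the first. When the noise is small and its variance is a function of the mean, reciprocity determines the optimal transform. Its slope is the inverse fourth root of the noise variance, whatever the kernel, step size and target distribution. The optimum is thus halfway to variance stabilization, and full stabilization is no better than raw targets. At large noise, with the retransformation bias corrected and small steps, the square root is within a factor $4/\pi$ of the best transform for every gamma noise. For power-law kernels on the torus these conclusions persist under tuned step-size schedules, because a smooth transform leaves the leading approximation error unchanged. For nonlinear networks near an exact fit we obtain a noise floor that no architecture or transform can lower, and which the fourth-root law attains in high dimension.

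## 1 INTRODUCTION

Practitioners often fit a model to $h(Y)$, for a logarithm, power or quantile map $h$, and then judge its back-transformed predictions by squared error on the scale of $Y$. Classical advice is to choose $h$ so that the noise has constant variance (Bartlett, 1947; Box & Cox, 1964). Empirical studies offer heuristics that also use the target histogram (Nuyts & Davis, 2025). Neither kind of advice is derived from the error that is finally measured.

Anonymous (2027) analyses that error as the sum of a *retransformation bias* and a *resolution* term. The second term comes from an idealized learner whose error in transformed units has the same size at every input. That size is assumed to be fixed (their A1) or proportional to $\mathrm{Var}[h(Y)]$ (their A2). Under A1, a noiseless target of density $q$ is best served by the cube-root law $h'\propto q^{1/3}$ of quantization. Their measurements show that trained models are far from this idealization, and they leave open how a learner distributes its error along the target range.

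We answer this question for stochastic gradient descent (SGD) with a kernel and then solve for the transform. Every update carries some of the noise of one label to other inputs. We call this *leakage*. The total that an input receives is conserved, and the exchange between any two inputs is symmetric. Compressing a noisy range of targets reduces the noise it exports, but the inverse transform then magnifies the noise it imports. By symmetry the two effects balance at
$$h'(y)\propto V(y)^{-1/4},$$
where $V$ is the noise variance as a function of the mean. Variance stabilization uses the exponent $-1/2$ and raw targets use $0$. These two choices have exactly the same leakage.

Our main conclusion is that the learner decides how much a transform can gain, while the noise decides which transform is best. We prove this for small noise and a constant step, and then determine what remains of it at large noise, under finite training with a schedule, and for nonlinear networks.

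## 2 RELATED WORK

**Choosing a target transform.** The closest work is Anonymous (2027), whose objective and bias term we keep. They treat a nonuniform error only when its profile is given. We compute the profile together with its dependence on $h$. Variance stabilization and weighting (Bartlett, 1947; Carroll & Ruppert, 1988) concern efficient estimation in a given model for the mean. Manning & Mullahy (2001) compare log-scale least squares with generalized linear models.

**Retransformation.** Smearing (Duan, 1983) removes the bias after training. TranSUN (Yu et al., 2025) and PIT-SUN (Zhao et al., 2026) remove it by fitting a second output to the target divided by an input-dependent base. Corollary 3 gives the optimal base for our learner.

**Noise in SGD.** The energy identity we use and the total steady-state error of normalized least-mean-squares filters are classical (Sayed, 2003). Défossez & Bach (2015) and Jain et al. (2017) study the covariance of the iterates, and we start from the same expansion in products of random contractions. Dieuleveut & Bach (2016) and Li et al. (2025) give rates and scaling laws for kernels. These results measure total error in training units. We need the error at each input, resolved by where the noise originated.

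**Balancing and paralinearization.** The optimization in Theorem 3 is a symmetric case of matrix balancing (Osborne, 1960). A similar argument gives the fourth root in half-whitening filters (Jayant & Noll, 1984). Lemma 2 adapts the paralinearization of Bony (1981).

## 3 A RECIPROCITY LAW

**Setup.** Let $X\sim P$, $\mu(x)=\mathbb E[Y\mid x]$ and $v(x)=\mathrm{Var}(Y\mid x)$, with $Y$ and $h(Y)$ square-integrable. Write $m_h$ and $v_h$ for the conditional mean and variance of $h(Y)$. The kernel is $k(x,z)=\langle\phi(x),\phi(z)\rangle$, where $\phi$ is a measurable map into a separable Hilbert space. We assume that it is *normalized*, $k(x,x)=1$, and *universal*, meaning that the functions $\langle\theta,\phi(\cdot)\rangle$ are dense in $L^2(P)$. Gaussian, Laplace and Matérn kernels qualify for every $P$ on $\mathbb R^d$. On the sphere, so does the rescaled tangent kernel of a wide ReLU network with biases (Jacot et al., 2018).

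**Definition 1 (Trained learner).** *Given i.i.d. pairs $(X_t,Z_t)$, with $Z_t=h(Y_t)$ unless stated otherwise, set $\hat s_0=0$ and*
$$\hat s_t=\hat s_{t-1}+\eta_t\big(Z_t-\hat s_{t-1}(X_t)\big)\,k(X_t,\cdot).$$
*With a back-transform $g$, the excess risk on a fresh input is $R_t(h)=\mathbb E[(g(\hat s_t(X))-\mu(X))^2]$.*

Except in Theorem 5, the step is a constant $\eta\in(0,1)$. We put $\tau=\eta/(2-\eta)$ and let $R(h)$ denote any limit point of $n^{-1}\sum_{t\le n}R_t(h)$.

**Theorem 1 (Reciprocity).** *There is a random pair $(X,\tilde X)$, whose law depends only on $k$, $P$ and $\eta$, with the following properties.*

*(i) The pair is exchangeable and both marginals are $P$. Its density with respect to $P\otimes P$ is at least $\eta(2-\eta)k^2$.*

*(ii) $\mathbb E[f(X)f(\tilde X)]\ge(\mathbb E f(X))^2$ for all $f\in L^2(P)$.*

*(iii) For every square-integrable target $Z$, with conditional mean $m$ and conditional variance $u$, and every bounded $f$,*
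$$\lim_{n\to\infty}\frac1n\sum_{t\le n}\mathbb E\big[f(X)(\hat s_t(X)-m(X))^2\big]=\tau\,\mathbb E\big[f(X)\,u(\tilde X)\big].$$

**Proof sketch.** A label at $z$ influences a later prediction at $x$ through a product of self-adjoint contractions, one for each intervening sample. Transposing the product swaps $x$ and $z$ and reverses the samples, which leaves their law unchanged. An energy identity fixes the total squared influence at $\tau$. Full proofs of all results are in Appendix A.

The learning error at $x$ is therefore
$$r_h(x)=\tau\,\mathbb E[v_h(\tilde X)\mid X=x].\tag{1}$$
Its mean is $\tau\,\mathbb E v_h$, so A2 holds on average when the unexplained fraction of $\mathrm{Var}[h(Y)]$ does not depend on $h$. A1 holds when $v\equiv0$ and noise of fixed size is added *after* the transform. Noise already present in the target behaves differently, because $h$ rescales it.

If $\tilde X$ stays near $X$, each input keeps its own noise. In high dimension the opposite occurs.

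**Proposition 1 (Complete leakage).** *Let $P$ be uniform on the sphere $\mathbb S^{d-1}$ and $k(x,z)=\sum_\ell c_\ell\langle x,z\rangle^\ell$, with fixed $c_\ell\ge0$ summing to one. Then the maximal correlation of $X$ and $\tilde X$ tends to $0$ as $d\to\infty$, uniformly in $\eta$.*

Tangent kernels of fixed depth have this form. From now on a tilde denotes evaluation at $\tilde X$, as in $\tilde\mu=\mu(\tilde X)$. For $Y\in[a,b]$, a *smooth transform* is a $C^3$ function on $[a,b]$ with $h'>0$. We extend $h^{-1}$ to $\mathbb R$ with two bounded continuous derivatives and write $\kappa_h=h''/h'$.

**Theorem 2 (Bias and leakage).** *Let $g\in C^2$ have bounded first and second derivatives, and let $\mathbb E[(h(Y)-m_h)^4\mid X]\le M^4$. Then*
$$\Big|\sqrt{R(h)}-\sqrt{\mathbb E[(g(m_h)-\mu)^2]+\tau\,\mathbb E[g'(m_h)^2\,\tilde v_h]}\Big|\le\tau M^2\sup|g''|.\tag{2}$$
*In particular, if $h$ is a smooth transform, $g=h^{-1}$ and $|Y-\mu|\le C_0\sigma$ with $\sigma\le1$, then*
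$$R(h)=\underbrace{\tfrac14\mathbb E[\kappa_h(\mu)^2v^2]}_{\text{retransformation bias}}+\underbrace{\tau\Lambda[h]}_{\text{leakage}}+O(\sigma^5+\tau\sigma^3),\qquad\Lambda[h]=\mathbb E\Big[\tilde v\,\frac{h'(\tilde\mu)^2}{h'(\mu)^2}\Big].\tag{3}$$
*The implied constant depends only on $h$, its extension and $C_0$.*

The bias is the same as for the idealized learner. Leakage takes the place of resolution.

## 4 THE OPTIMUM IS HALFWAY TO VARIANCE STABILIZATION

The law of $(X,\tilde X)$ is rarely explicit, but exchangeability is enough to minimize $\Lambda$.

**Theorem 3 (Fourth-root law).** *Let $v>0$ and $\psi=\log\big(h'(\mu)^2\sqrt v\big)$. Every smooth transform satisfies*
$$\Lambda[h]=\mathbb E\big[\sqrt{v\tilde v}\,\cosh(\psi-\tilde\psi)\big]\ \ge\ \Lambda^\star:=\mathbb E\sqrt{v\tilde v}\ \ge\ (\mathbb E\sqrt v)^2.\tag{4}$$
*Suppose further that $|Y-\mu|\le C_0\sigma$ and $v=\sigma^2V(\mu)$ for a fixed positive $V\in C^2[a,b]$. Then, uniformly over kernels and input distributions,*
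$$R(h)=\tau\Lambda[h]\,\big(1+O(\sigma+\sigma^2/\tau)\big),$$
*and the following hold.*

*(i) The transform $h_\star$ with $h_\star'\propto V^{-1/4}$ attains $\Lambda^\star$. If $k\ne0$ almost everywhere, every minimizer of $\Lambda$ has slope proportional to $V^{-1/4}$ on the support of $\mu(X)$.*

*(ii) If $h_1'h_2'\propto V^{-1/2}$, then $\Lambda[h_1]=\Lambda[h_2]$. Raw targets and the variance-stabilizing transform both give $\Lambda=\mathbb Ev$.*

*(iii) If $h'$ and $\sqrt V\,h'$ are monotone in opposite directions, then $\Lambda[h]\le\mathbb Ev$. If they are monotone in the same direction, then $\Lambda[h]\ge\mathbb Ev$.*

For any fixed learner, $h_\star$ is thus optimal as the noise vanishes. When the noise is homoscedastic, $h_\star$ is the identity, however skewed the targets are. The law also tolerates a poor variance model. If $v/(\sigma^2V(\mu))$ only lies in $[1/c,c]$, then $|\psi-\tilde\psi|\le\log c$ for $h_\star$, so $\Lambda[h_\star]\le\frac12(c+1/c)\Lambda^\star$. An error of a factor two in either direction costs at most 25%.

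**Corollary 1 (Box–Cox powers).** *Let $a>0$, $V(t)=t^{2p}$ with $p>0$, and $h'\propto y^{-c}$. The leading terms of equation 3 have a unique minimizer $c^\star\in[0,p/2)$. It is nonincreasing in $\sigma$ and tends to $p/2$ as $\sigma\to0$, unless $\mu=\tilde\mu$ a.s. In these terms the stabilizing choice $c=p$ is strictly worse than raw targets.*

The limiting transform is $y^{3/4}$ when the variance is proportional to the mean, and $\sqrt y$ for multiplicative noise.

**Corollary 2 (The marginal excludes no transform).** *Let $q$ be a positive Lipschitz density on $[a,b]$ and $h$ any smooth transform. Split $[a,b]$ into $J$ intervals with equal $\int h'^2$, draw $Y\sim q$, and let $X$ be the interval containing $Y$. For fixed $\eta$, any normalized universal kernels and any other smooth transform $h_1$,*
$$\limsup_{J\to\infty}R(h)/R(h_1)\le1.$$

This is a counterpart, for trained learners, of the impossibility theorem of Anonymous (2027). For equal-mass intervals the optimal slope is $q^{1/2}$.

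The fourth-root law becomes exact when the compression depends on the input instead of the label.

**Corollary 3 (Exact law for rescaling).** *Let $S$ and $v$ be bounded above and away from zero. Train on $Y/S(X)$ and predict $S(x)\hat s_t(x)$. At every noise level and step size the long-run excess risk equals $\tau\,\mathbb E[\tilde v\,S^2/\tilde S^2]$. It is minimized by $S=v^{1/4}$. The choices $S=1$ and $S=\sqrt v$ both give $\tau\,\mathbb Ev$.*

## 5 HOW FAR DOES THE LAW EXTEND?

**Large noise.** At a fixed noise level the bias has to be corrected. Let $Y\mid X\sim P_{\mu(X)}$, where $(P_t)_{t\in[a,b]}$ is indexed by its mean and $Y$ may be unbounded. Put $\mathsf m(t)=\mathbb E_th(Y)$ and $\mathsf u(t)=\mathrm{Var}_th(Y)$. Call $h$ *regular* if $\mathbb E_th(Y)^4$ is bounded and $\mathsf m$ is $C^\infty$ with $\mathsf m'>0$.

We use the corrected inverse $g=\mathsf m^{-1}$, extended as before. For a power of a target with multiplicative noise, this is the population version of smearing. Equation 2 gives
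$$R(h)=\tau\Lambda_{\rm c}[h]+O(\tau^{3/2}),\qquad\Lambda_{\rm c}[h]=\mathbb E\big[\mathsf u(\tilde\mu)/\mathsf m'(\mu)^2\big].$$

**Theorem 4 (Any noise level).** *Let $(P_t)$ be differentiable in quadratic mean with Fisher information $I(t)>0$. For every exchangeable pair and every regular $h$,*
$$\Lambda_{\rm c}[h]\ge\mathbb E\big[(I(\mu)I(\tilde\mu))^{-1/2}\big].$$
*Raw targets attain this bound under homoscedastic Gaussian noise. If $a>0$ and $Y=\mu\varepsilon$, with $\varepsilon>0$ independent of $X$ and $\mathbb E\varepsilon=1$, then $I(t)=I_1/t^2$ and*
$$\Lambda_{\rm c}[\sqrt{\cdot}\,]\le4I_1\big((\mathbb E\sqrt\varepsilon)^{-2}-1\big)\,\Lambda_{\rm c}[h].\tag{5}$$
*For gamma noise of any shape the factor is at most $4/\pi$.*

The factor is about $1.09$ for exponential noise and $1.14$ for lognormal noise of unit log-variance. In contrast, raw and log targets both have $\Lambda_{\rm c}\ge\mathbb E[\mu^2]/I_1$. Under complete leakage they miss the bound by a factor of at least $\mathbb E[\mu^2]/(\mathbb E\mu)^2$, which is unbounded over wide-range targets.

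**Finite training.** A tuned learner stops while its approximation error is still comparable to its variance, and one might expect a transform to act mainly on the former. In the following model of power-law learning curves it does not.

Let $P$ be uniform on the torus $\mathbb T^d$. Let $k$ be translation invariant, with positive Fourier coefficients $\lambda_\omega\sim c|\omega|^{-\alpha}$ for some $\alpha>d$. Let $\mu$ be continuous, with $\sum_{|\omega|>\Omega}|\hat\mu_\omega|^2\asymp\Omega^{-2\beta}$ for some $\beta>0$. For each $n$ take a schedule $\eta_1,\dots,\eta_n$ with maximum $\bar\eta$ and sum $T$.

**Theorem 5 (Tuned schedules).** *Suppose that $\bar\eta\to0$ and $\sum_t\eta_t^2/\bar\eta\to\infty$. There are numbers $\mathcal A_n\asymp T^{-2\beta/\alpha}$ and $\nu_n>0$, and exchangeable pairs with marginals $P$, none depending on $h$, such that every regular $h$ with its corrected inverse satisfies*
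$$R_n(h)=\mathcal A_n+\nu_n\Lambda_{\rm c}[h]+o(\mathcal A_n+\nu_n).$$
*Here $\Lambda_{\rm c}$ is computed with the $n$th pair. Consequently:*

*(i) For gamma noise, $\limsup_nR_n(\sqrt\cdot\,)/R_n(h)\le4/\pi$.*

*(ii) Let $Y=\mu+\sigma\sqrt{V(\mu)}\,\varepsilon$, with $\varepsilon$ bounded, standardized and independent of $X$. If $V$ and $h'$ are positive and $C^\infty$ near $[a,b]$, then $\limsup_nR_n(h_\star)/R_n(h)\le1+O(\sigma)$ as $\sigma\to0$.*

The conditions cover constant, linear and cosine schedules with $\bar\eta\to0$ and $n\bar\eta\to\infty$. The comparison holds along every such sequence, including one tuned for the competitor $h$.

**Nonlinear networks.** Let the inputs lie in a compact set. Let $s_\theta(x)$ be a model with finitely many parameters which, together with its first two $\theta$-derivatives, is jointly continuous. Suppose that $s_{\theta^*}=h\circ\mu$ and that $\nabla_\theta s_{\theta^*}$ never vanishes. Starting at $\theta^*$, run normalized SGD,
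$$\theta\leftarrow\theta+\eta\,\big(h(Y_t)-s_\theta(X_t)\big)\frac{\nabla_\theta s_\theta(X_t)}{\|\nabla_\theta s_\theta(X_t)\|^2},$$
and predict $h^{-1}(s_\theta)$. For a linear model with unit features, this is the update of Definition 1.

**Theorem 6 (A floor for every architecture).** *Let $h$ be a smooth transform and $Y=\mu+\sigma\varepsilon\in[a,b]$, where $\varepsilon$ is bounded with conditional mean zero and conditional variance $v_0$. Put $S=\|\nabla_\theta s_{\theta^*}\|/h'(\mu)$. With the pair of the normalized tangent kernel at $\theta^*$,*
$$\lim_{t\to\infty}\lim_{\sigma\to0}\frac{R_t(h)}{\sigma^2}=\tau\,\mathbb E\Big[\tilde v_0\frac{S^2}{\tilde S^2}\Big]\ \ge\ \tau\,\mathbb E\sqrt{v_0\tilde v_0}\ \ge\ \tau(\mathbb E\sqrt{v_0})^2.$$
*The first inequality is an equality if $S\propto v_0^{1/4}$.*

Here the features may depend on $h$ in any way, so the first bound need not identify the best $h$ for a given network. The last bound depends on neither the network nor $h$. When the variance is a function of the mean, Theorem 3 and Proposition 1 show that a kernel learner with $h_\star$ attains it as the dimension grows.

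## 6 IMPLICATIONS FOR CHOOSING A TRANSFORM

**The available gain.** By equation 4, no transform lowers the leakage of raw targets by more than the factor $\mathbb Ev/(\mathbb E\sqrt v)^2$. Under the conditions of Theorem 3, complete leakage makes this factor attainable. It depends only on the conditional variances, so a pilot variance model indicates whether a transform is worth trying.

**Practical reading.** Estimate how the residual variance grows with the prediction. If the Box–Cox power $\lambda$ would stabilize it, try $(1+\lambda)/2$. When $\sigma^2$ is not small relative to the step, correct the inverse or move closer to raw targets. When dividing targets by a predicted noise scale, try the square root of that scale.

## 7 DISCUSSION

**Derived and conjectured.** Theorem 1 and Corollary 3 are exact, and equation 2 is an explicit bound. The optimality statements for nonlinear transforms are asymptotic and compare fixed transforms. Any symmetric smoother matrix, such as that of ridge regression, has symmetric squared weights, so the identity in equation 4 also applies to its linearized in-sample variance. We conjecture a similar law for boosted trees with many irrelevant features, but have not proved one.

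**Scope.** We ran no experiments, and the theory does not cover Adam or the phase in which features are learned. A transform can also help a rigid or undertrained model by simplifying the regression function. That effect vanishes in the long run for universal kernels and is of lower order in Theorem 5, but it can dominate at realistic sample sizes. In particular, leakage does not explain the differences between transforms that Anonymous (2027) measures on noiseless data.

## 8 CONCLUSION

Kernel SGD redistributes label noise through an exchangeable pair of inputs. This replaces the assumed error of earlier analyses by an exact formula, and its symmetry gives the small-noise optimum in closed form. The optimal slope is the inverse fourth root of the variance function, midway between raw targets and variance stabilization.

## REFERENCES

Anonymous. What determines the optimal target transform? Resolution versus retransformation bias. Under review at ICLR, 2027.

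M. S. Bartlett. The use of transformations. *Biometrics*, 3(1):39–52, 1947.

J.-M. Bony. Calcul symbolique et propagation des singularités pour les équations aux dérivées partielles non linéaires. *Annales scientifiques de l'ENS*, 14(2):209–246, 1981.

G. E. P. Box and D. R. Cox. An analysis of transformations. *JRSS B*, 26(2):211–243, 1964.

R. J. Carroll and D. Ruppert. *Transformation and Weighting in Regression*. Chapman and Hall, 1988.

A. Défossez and F. Bach. Averaged least-mean-squares: Bias-variance trade-offs and optimal sampling distributions. In *AISTATS*, 2015.

A. Dieuleveut and F. Bach. Nonparametric stochastic approximation with large step-sizes. *Annals of Statistics*, 44(4):1363–1399, 2016.

N. Duan. Smearing estimate: A nonparametric retransformation method. *JASA*, 78(383):605–610, 1983.

A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: Convergence and generalization in neural networks. In *NeurIPS*, 2018.

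P. Jain, S. M. Kakade, R. Kidambi, P. Netrapalli, V. K. Pillutla, and A. Sidford. A Markov chain theory approach to characterizing the minimax optimality of stochastic gradient descent (for least squares). arXiv:1710.09430, 2017.

N. S. Jayant and P. Noll. *Digital Coding of Waveforms*. Prentice-Hall, 1984.

B. Li, F. Chen, Z. Huang, L. Wang, and L. Wu. Functional scaling laws in kernel regression: Loss dynamics and learning rate schedules. arXiv:2509.19189, 2025.

W. G. Manning and J. Mullahy. Estimating log models: To transform or not to transform? *Journal of Health Economics*, 20(4):461–494, 2001.

J. Moser. A rapidly convergent iteration method and non-linear partial differential equations, I. *Annali della Scuola Normale Superiore di Pisa*, 20(2):265–315, 1966.

L. Nuyts and J. Davis. The when and how of target variable transformations. In *Intelligent Data Analysis*, pp. 113–126, 2025.

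E. E. Osborne. On pre-conditioning of matrices. *Journal of the ACM*, 7(4):338–345, 1960.

A. H. Sayed. *Fundamentals of Adaptive Filtering*. Wiley, 2003.

G. N. Watson. A note on gamma functions. *Edinburgh Mathematical Notes*, 42:7–9, 1959.

J. Yu, H. Liu, Y. Yang, L. Chen, J. Wu, Y. Jiang, and B. Zheng. TranSUN: A preemptive paradigm to eradicate retransformation bias intrinsically from regression models in recommender systems. arXiv:2505.13881, 2025.

M. Zhao, Z. Li, Z. Miao, X. Zhang, D. Leng, Y. Niu, and K. Gai. PIT-SUN: A deployable empirical marginal transform framework with expectation-consistent recovery for regression in recommender systems. arXiv:2607.08202, 2026.

## A PROOFS

Let $\xi_t=Z_t-m(X_t)$. By linearity, $\hat s_t-m=e_t+N_t$, where $N_t$ is the learner trained on the $\xi_i$ and $e_t+m$ is the learner trained on the $m(X_i)$. Norms of functions are in $L^2(P)$ unless marked. Let $\mathsf K$ be the integral operator of $k$, and define
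$$\Sigma=\mathbb E[\phi(X)\otimes\phi(X)],\qquad A_t=I-\eta_t\,\phi(X_t)\otimes\phi(X_t),\qquad D_n=\prod_{t\le n}(I-\eta_t\mathsf K),$$
$$G_{t,n}(x,z)=\Big\langle\phi(x),\prod_{t<i\le n}(I-\eta_i\Sigma)\,\phi(z)\Big\rangle,\qquad\gamma_{t,n}(z)=\int G_{t,n}(x,z)^2P(dx),\qquad U_n=\sum_{t\le n}\eta_t^2G_{t,n}^2.$$

**Lemma 1.** *For any steps in $(0,1)$, we have $\hat s_n(x)=\sum_tw_t(x)Z_t$ with $w_t(x)=\eta_t\langle\phi(x),A_n\cdots A_{t+1}\phi(X_t)\rangle$, and*
$$\sum_{t\le n}\frac{2-\eta_t}{\eta_t}\,w_t(x)^2=1-\|A_1\cdots A_n\phi(x)\|^2.\tag{6}$$
*Moreover $\mathbb EN_n=0$, $\mathbb Ee_n=-D_nm$, and*
$$0\le\mathbb EN_n(x)^2-\int U_n(x,z)u(z)P(dz)\le\sum_{t\le n}\eta_t^2\int G_{t,n}(x,z)^2\,\mathbb EN_{t-1}(z)^2P(dz),\tag{7}$$
$$\mathbb E\|e_n+D_nm\|^2\le\sum_{t\le n}\eta_t^2\int\gamma_{t,n}(z)\,\mathbb Ee_{t-1}(z)^2P(dz).\tag{8}$$

*Proof.* Write $\hat s_t=\langle\theta_t,\phi\rangle$. Then $\theta_t=A_t\theta_{t-1}+\eta_tZ_t\phi(X_t)$, which gives the weights. With $\zeta_t=A_{t+1}\cdots A_n\phi(x)$ we have $w_t=\eta_t\langle\zeta_t,\phi(X_t)\rangle$ and
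$$\|\zeta_t\|^2-\|\zeta_{t-1}\|^2=\eta_t(2-\eta_t)\langle\zeta_t,\phi(X_t)\rangle^2.$$
Summing over $t$ proves equation 6.

Both $N_t$ and $e_t$ obey $f_t=f_{t-1}+\eta_t(\xi_t-f_{t-1}(X_t))k(X_t,\cdot)$, with $\xi_t$ replaced by $0$ for $e_t$. The initial values are $N_0=0$ and $e_0=-m$. The conditional mean of $f_t$ given the past is $(I-\eta_t\mathsf K)f_{t-1}$, and $\mathsf K\langle\phi,\theta\rangle=\langle\phi,\Sigma\theta\rangle$. Unrolling gives
$$f_n(x)=D_nf_0(x)+\sum_t\eta_t\xi_tG_{t,n}(x,X_t)-\sum_t\eta_t\Big(f_{t-1}(X_t)G_{t,n}(x,X_t)-\int f_{t-1}\,G_{t,n}(x,\cdot)\,dP\Big).$$
The $2n$ summands are centered and mutually orthogonal. Bounding the conditional variances in the last sum by second moments gives equations 7 and 8. □

Given the inputs, the $\xi_t$ are independent and centered. Hence, if $\mathbb E[\xi^4\mid X]\le M^4$,
$$\mathbb EN_n(x)^4\le3M^4\,\mathbb E\Big[\Big(\sum_tw_t(x)^2\Big)^2\Big].\tag{9}$$

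**Theorem 1.** Since $\phi(X)\perp\ker\Sigma$ a.s., we may discard a null set of inputs and assume that $\Sigma$ is injective. Define
$$W_j(x,z)=\eta^2\,\mathbb E\langle\phi(x),A_j\cdots A_1\phi(z)\rangle^2,\qquad W=\sum_{j\ge0}W_j.$$
Conditioning on the inputs gives
$$\mathbb EN_n(x)^2=\mathbb E\sum_tw_t(x)^2u(X_t)=\sum_{j<n}\int W_j(x,z)u(z)P(dz)\ \uparrow\ \int W(x,z)u(z)P(dz).\tag{10}$$

(i) The adjoint $A_1\cdots A_j$ of $A_j\cdots A_1$ has the same law as $A_j\cdots A_1$, so $W$ is symmetric. Let $\mathcal T(C)=\mathbb E[A_1CA_1]$ and $Q_n=\mathcal T^n(I)$. Taking expectations in equation 6,
$$\sum_{j<n}\int W_j(x,z)P(dz)=\tau\big(1-\langle\phi(x),Q_n\phi(x)\rangle\big).$$
The map $\mathcal T$ preserves order and $\mathcal T(I)\preceq I$. So $Q_n$ decreases strongly to some $Q\succeq0$, and $\mathcal T(Q)=Q$ by dominated convergence. This fixed-point equation reads
$$\Sigma Q+Q\Sigma=\eta\,\mathbb E[\langle\phi,Q\phi\rangle\,\phi\otimes\phi]\preceq\eta\|Q\|\Sigma.$$
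Multiply on both sides by $e^{-s\Sigma}$ and integrate over $s>0$. Since $e^{-s\Sigma}\to0$ strongly, we get $Q\preceq\frac\eta2\|Q\|I$, and hence $Q=0$.

Thus $W/\tau$ is a symmetric probability density with respect to $P\otimes P$, with marginals $P$. We take it as the law of $(X,\tilde X)$. The lower bound on the density is the term $W_0/\tau$.

(ii) With $\Phi=\phi\otimes\phi$ we have $W_j(x,z)=\eta^2\langle\Phi(x),\mathcal T^j\Phi(z)\rangle_{\rm HS}$. On Hilbert–Schmidt operators $\mathcal T$ is self-adjoint. It is positive because $\langle C,ACA\rangle_{\rm HS}=\|A^{1/2}CA^{1/2}\|_{\rm HS}^2$ for $A\succeq0$. So $W$ is a positive semidefinite kernel. Apply this to $f-\mathbb Ef$ and use (i).

(iii) Only this part uses universality. For $\lambda\in[0,1]$,
$$\sum_{j\ge0}\eta^2\lambda(1-\eta\lambda)^{2j}\le\tau.\tag{11}$$
As $\gamma_{t,n}(z)=\langle\phi(z),\Sigma(I-\eta\Sigma)^{2(n-t)}\phi(z)\rangle$, it follows that $\sum_{n\ge t}\eta^2\gamma_{t,n}\le\tau<1$. Summing equation 8 over $n$ yields
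$$(1-\tau)\sum_{t=0}^n\mathbb E\|e_t\|^2\le\sum_{t=0}^n\|(I-\eta\mathsf K)^tm\|^2.$$
Universality makes $\mathsf K$ injective, so the right side is $o(n)$ by the spectral theorem. Since $e_t$ depends only on the inputs, it is uncorrelated with $N_t$. Equation 10 completes the proof. □

**Proposition 1.** Put $\rho=\langle X,\tilde X\rangle$ and $U=\lim_nU_n$. By equation 11, $U(x,\cdot)$ has mass at most $\tau$. Fix $x$ and take $u(z)=\langle x,z\rangle^2$. Since $W$ is rotation invariant, equation 10 gives $\mathbb EN_t(z)^2\le\tau\big(u(z)+\frac1{d-1}\big)$. Letting $n\to\infty$ in equation 7,
$$\tau\,\mathbb E\rho^2\le2\int U(x,z)\langle x,z\rangle^2P(dz)+\frac{\tau}{d-1}.$$

Expand $k=\sum_\ell b_\ell P_\ell(\langle x,z\rangle)$ in Gegenbauer polynomials with $P_\ell(1)=1$. Each monomial $t^\ell$ is a convex combination of $P_0,\dots,P_\ell$, so $\sum_{\ell>L}b_\ell\le\sum_{\ell>L}c_\ell$. By equation 11, the degree-$\ell$ components of the functions $\eta G_{t,n}(x,\cdot)$ have squared norms summing to at most $\tau b_\ell$.

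A polynomial $f$ of degree at most $L$ on the sphere satisfies $\sup f^2\le(d+1)^L\|f\|^2$, because these polynomials form a rotation-invariant space of at most that dimension. Also $P(|\langle x,\cdot\rangle|>\epsilon)\le2e^{-d\epsilon^2/2}$. Splitting each $G_{t,n}$ at degree $L$ on this set gives
$$\frac1\tau\int U(x,z)\langle x,z\rangle^2P(dz)\le\epsilon^2+2\sum_{\ell>L}c_\ell+4(d+1)^Le^{-d\epsilon^2/2}.$$
Letting $d\to\infty$, then $L\to\infty$ and $\epsilon\to0$, shows that $\mathbb E\rho^2\to0$ uniformly in $\eta$.

By the Funk–Hecke formula, $f\mapsto\mathbb E[f(\tilde X)\mid X]$ multiplies harmonics of degree $\ell$ by $\mathbb EP_\ell(\rho)$. Laplace's formula states that $P_\ell(t)=\mathbb E(t+i\sqrt{1-t^2}\,B)^\ell$, where $B$ is a coordinate of a uniform point on $\mathbb S^{d-2}$. It gives $|P_\ell(t)|\le(t^2+\frac1{d-1})^{1/2}$ for all $\ell\ge1$. The maximal correlation is therefore at most $(\mathbb E\rho^2+\frac1{d-1})^{1/2}$. □

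**Theorem 2.** Since $g$ is Lipschitz and the averages of $\mathbb E\|e_t\|^2$ vanish, we may replace $\hat s_t$ by $m_h+N_t$. Taylor's formula gives
$$g(m_h+N_t)-\mu=(g(m_h)-\mu)+g'(m_h)N_t+\varrho_t,\qquad|\varrho_t|\le\tfrac12\sup|g''|\,N_t^2.$$
Equation 6 gives $\sum_iw_i^2\le\tau$. By equation 9, the root mean square of $\varrho_t$ is then at most $\frac{\sqrt3}2\tau M^2\sup|g''|$. The first two terms are orthogonal because $\mathbb EN_t(x)=0$. Equation 10 and the triangle inequality prove equation 2.

For $g=h^{-1}$ we have, uniformly in $x$,
$$m_h=h(\mu)+\tfrac12h''(\mu)v+O(\sigma^3),\qquad v_h=h'(\mu)^2v+O(\sigma^3),\qquad M=O(\sigma).$$
Hence $g(m_h)-\mu=\frac12\kappa_h(\mu)v+O(\sigma^3)$ and $g'(m_h)=1/h'(\mu)+O(\sigma^2)$. The second radicand in equation 2 thus equals the leading terms of equation 3 up to $O(\sigma^5+\tau\sigma^3)$. That radicand is $O(\sigma^2)$, so removing the square roots adds $O(\tau\sigma^3)$. □

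**Theorem 3.** The integrand of $\Lambda[h]$ equals $\sqrt{v\tilde v}\,e^{\tilde\psi-\psi}$. Averaging it with its image under $X\leftrightarrow\tilde X$ gives the identity in equation 4. The inequalities follow from $\cosh\ge1$ and Theorem 1(ii). If $v=\sigma^2V(\mu)$, then $\Lambda[h]\asymp\sigma^2$ uniformly over pairs, and equation 3 gives the relative error.

(i) For $h_\star$ the function $\psi$ is constant. Conversely, a minimizer has $\psi=\tilde\psi$ a.s. If $k\neq0$ a.e., the pair has a positive density, so $\psi$ is a.s. constant. By continuity, $h'^2\sqrt V$ is constant on the support of $\mu(X)$.

(ii) The hypothesis makes $\psi_1+\psi_2$ constant, and $\cosh$ is even. For the identity, $\Lambda=\mathbb E\tilde v=\mathbb Ev$.

(iii) With $w=h'(\mu)^2$, exchangeability gives
$$\Lambda[h]-\mathbb Ev=\frac12\,\mathbb E\,\frac{(\tilde w-w)(\tilde v\tilde w-vw)}{w\tilde w}.$$
The hypotheses fix the sign of the numerator. □

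**Corollary 1.** After division by $\sigma^2$, the leading terms are
$$\tfrac14c^2\sigma^2\,\mathbb E\mu^{4p-2}+\tau\,\mathbb E\big[(\mu\tilde\mu)^p\cosh\big((p-2c)\log(\mu/\tilde\mu)\big)\big].$$
This function is strictly convex in $c$. Its derivative is nonpositive at $0$, positive at $p/2$, and increasing in $\sigma$ for $c>0$. Unless $\mu=\tilde\mu$ a.s., the second term has a negative derivative at every $c<p/2$, which gives the limit. The second term takes equal values at $c=0$ and $c=p$, while the first is larger at $c=p$. □

**Corollary 2.** Let $\sigma=1/J$. The interval with conditional mean $\mu$ has length $C\sigma h'(\mu)^{-2}(1+O(\sigma))$, and $q$ varies across it by a factor $1+O(\sigma)$. So $|Y-\mu|=O(\sigma)$ and $v=\frac1{12}C^2\sigma^2h'(\mu)^{-4}(1+O(\sigma))$. For $h$, the function $\psi$ is therefore constant up to $O(\sigma)$. Apply equations 3 and 4. □

**Corollary 3.** Apply Theorem 1(iii) with $Z=Y/S(X)$ and $f=S^2$. The optimization is equation 4 with $1/S$ in place of $h'(\mu)$. □

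**Theorem 4.** The Cramér–Rao inequality holds for a family differentiable in quadratic mean and a statistic with locally bounded second moment. It gives $\mathsf u\ge\mathsf m'^2/I$. By exchangeability and the inequality of arithmetic and geometric means,
$$\Lambda_{\rm c}[h]=\frac12\,\mathbb E\Big[\frac{\mathsf u(\tilde\mu)}{\mathsf m'(\mu)^2}+\frac{\mathsf u(\mu)}{\mathsf m'(\tilde\mu)^2}\Big]\ge\mathbb E\,\frac{\sqrt{\mathsf u(\mu)\mathsf u(\tilde\mu)}}{\mathsf m'(\mu)\mathsf m'(\tilde\mu)}\ge\mathbb E\big[(I(\mu)I(\tilde\mu))^{-1/2}\big].$$
For raw targets with homoscedastic Gaussian noise, both ends equal the noise variance.

For $Y=\mu\varepsilon$ the bound is $\mathbb E[\mu\tilde\mu]/I_1$. With $c=\mathbb E\sqrt\varepsilon$, the square root has $\mathsf m(t)=c\sqrt t$ and $\mathsf u(t)=(1-c^2)t$. So $\Lambda_{\rm c}[\sqrt\cdot\,]=4(c^{-2}-1)\mathbb E[\mu\tilde\mu]$, which proves equation 5.

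Gamma noise of shape $p$ has $I_1=p$ and $c=\Gamma(p+\frac12)/(\sqrt p\,\Gamma(p))$. The factor is then
$$4\Big(\frac{\Gamma(p+1)^2}{\Gamma(p+\frac12)^2}-p\Big).$$
Watson (1959) proved that the expression in parentheses lies in $(1/4,\,1/\pi]$ for all $p\ge0$. □

**Lemma 2 (The approximation error ignores the transform).** *In the setting of Theorem 5, put $\Omega=T^{1/\alpha}$ and $\ell(y)=\min(|y|,y^2)$. For every $f\in C^\infty(\mathbb R)$,*
$$\|D_nf(\mu)-f'(\mu)D_n\mu\|=o(\Omega^{-\beta}),\qquad\|D_n\mu\|\asymp\Omega^{-\beta},\qquad\|\ell(D_n\mu)\|=o(\Omega^{-\beta}).$$

*Proof.* Note that $T\ge\sum\eta_t^2/\bar\eta\to\infty$. For $\bar\eta\le\frac12$, the Fourier multiplier $D_n(\omega)$ lies between $e^{-(1+\bar\eta)T\lambda_\omega}$ and $e^{-T\lambda_\omega}$. Since $\lambda_\omega$ is positive and asymptotic to $c|\omega|^{-\alpha}$, this implies, for any fixed integer $j>\beta$,
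$$D_n(\omega)\le C\Big(\frac{1+|\omega|}{\Omega}\Big)^j,\qquad\sup_\omega|D_n(\omega)-\chi(\omega/\Omega)|\to0,\tag{12}$$
where $\chi(\zeta)=\exp(-c|\zeta|^{-\alpha})$ and $\chi(0)=0$.

The function $1-\chi$ is continuous and vanishes at infinity. Given $\epsilon>0$, it is therefore uniformly within $\epsilon$ of the Fourier transform of a Schwartz function $\varphi$. Let $H_n$ be convolution with $\Omega^d\varphi(\Omega\,\cdot)$. Then $\limsup\|D_n-(I-H_n)\|_{\rm op}\le\epsilon$.

Let $F$ be continuous with modulus of continuity $\mathrm{osc}_F$. The commutator of $H_n$ with multiplication by $F$ has norm at most $\int|\varphi(y)|\,\mathrm{osc}_F(|y|/\Omega)\,dy$, which tends to zero. As $\epsilon$ is arbitrary,
$$\|[D_n,F]\|_{\rm op}\to0.\tag{13}$$

Fix $\delta\in(0,1)$ and write $\mu=\mu_0+\mu_1$, where $\mu_0$ is a smooth Fourier cutoff of $\mu$ at frequency $\delta\Omega$. Uniform continuity of $\mu$ and a dyadic summation of its Fourier tail give, for large $n$ and with $C$ independent of $\delta$,
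$$\|\mu_1\|_\infty\to0,\qquad\|\mu_1\|\le C(\delta\Omega)^{-\beta},\qquad\|\mu_0\|_{H^j}\le C(\delta\Omega)^{j-\beta}.$$
The composition estimate of Moser (1966) states that $\|f(\mu_0)\|_{H^j}\le C(1+\|\mu_0\|_{H^j})$, with $C$ depending only on $f$, $j$, $d$ and a bound on $\|\mu_0\|_\infty$. By equation 12,
$$\|D_nf(\mu_0)\|+\|D_n\mu_0\|\le C\delta^{j-\beta}\Omega^{-\beta}.$$

Now $f(\mu)=f(\mu_0)+f'(\mu)\mu_1+\varrho$ with $|\varrho|\le C\mu_1^2$, so
$$D_nf(\mu)-f'(\mu)D_n\mu=D_nf(\mu_0)-f'(\mu)D_n\mu_0+[D_n,f'(\mu)]\mu_1+D_n\varrho.$$
For fixed $\delta$ the last two terms are $o(\Omega^{-\beta})$, by equation 13 and $\|\mu_1\|_\infty\to0$. Letting $\delta\to0$ proves the first claim.

The same splitting gives $\|D_n\mu\|=O(\Omega^{-\beta})$. The matching lower bound holds because $D_n(\omega)$ is bounded away from zero for $|\omega|>\Omega$.

For the last claim, write
$$D_n\mu=D_n\mu_0+(D_n-I+H_n)\mu_1+(I-H_n)\mu_1.$$
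For fixed $\delta$ and $\epsilon$, the third term tends to zero uniformly and has norm $O(\Omega^{-\beta})$. Since $\ell$ is 2-Lipschitz,
$$\limsup\Omega^\beta\|\ell(D_n\mu)\|\le C(\delta^{j-\beta}+\epsilon\delta^{-\beta}).$$
Let $\epsilon\to0$ and then $\delta\to0$. □

**Theorem 5.** Here $m=\mathsf m(\mu)$ and $u=\mathsf u(\mu)$. By translation invariance $\gamma_{t,n}$ does not depend on $z$, and it is nondecreasing in $t$. Put $\mathcal A_n=\|D_n\mu\|^2$ and $\nu_n=\sum_t\eta_t^2\gamma_{t,n}$. The $n$th pair has the symmetric density $U_n/\nu_n$, whose marginals are $P$.

*The noise run.* Equation 6 gives $\sum_tw_t^2\le\bar\eta$, so $\mathbb EN_t(z)^2\le\bar\eta\sup u$. By equation 7,
$$\mathbb EN_n(x)^2=\int U_n(x,z)u(z)P(dz)+O(\bar\eta\nu_n).$$
The same argument with $u\equiv1$ shows $\nu_n\le\mathbb E\sum_tw_t^2\le2\nu_n$. In particular $\nu_n\le\bar\eta$, and this also holds for every initial segment of the schedule. Equation 9 then gives $\mathbb EN_n(x)^4=O(\bar\eta\nu_n)=o(\nu_n)$.

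*The noiseless run.* Equation 8 and induction give $\mathbb E\|e_t\|^2\le2\|m\|^2$ once $\bar\eta\le\frac12$. Using equation 8 again, with $T_t=\sum_{i\le t}\eta_i$,
$$\mathbb E\|e_t\|^2\le\|e^{-T_t\mathsf K}m\|^2+2\bar\eta\|m\|^2.$$
Given $\epsilon>0$, choose $T_*$ with $\|e^{-T_*\mathsf K}m\|^2\le\epsilon$. The steps with $T_{t-1}<T_*$ form an initial segment. They contribute at most $\bar\eta(T_*+1)$ to $\sum\eta_t^2$, which is a vanishing share. Because $\gamma_{t,n}$ is nondecreasing in $t$, their share of $\nu_n$ vanishes too. Equation 8 therefore gives $\limsup\nu_n^{-1}\mathbb E\|e_n+D_nm\|^2\le\epsilon$, and so $\mathbb E\|e_n+D_nm\|^2=o(\nu_n)$.

*The back-transform.* Apply Lemma 2 to a smooth extension of $\mathsf m$. Up to an error of mean square $o(\mathcal A_n+\nu_n)$,
$$\hat s_n=\mathsf m(\mu)-\mathsf m'(\mu)D_n\mu+N_n.$$
The map $g$ is Lipschitz and satisfies $|g(\mathsf m(\mu)+y)-\mu-y/\mathsf m'(\mu)|\le C\ell(y)$. Also $\ell(y_1+y_2)\le4\ell(y_1)+4y_2^2$. By Lemma 2 and the fourth-moment bound,
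$$g(\hat s_n)-\mu=-D_n\mu+N_n/\mathsf m'(\mu),$$
again up to mean square $o(\mathcal A_n+\nu_n)$. The two terms are orthogonal, which proves the expansion.

In both consequences $\Lambda_{\rm c}[h]$ is bounded away from zero uniformly in $n$, so the remainder is $o(R_n(h))$. Part (i) follows from Theorem 4. In part (ii), $\mathsf m'=h'(1+O(\sigma))$ and $\mathsf u=\sigma^2Vh'^2(1+O(\sigma))$. So $\Lambda_{\rm c}=(1+O(\sigma))\Lambda$ for both transforms, uniformly over pairs. The identity in equation 4, which uses only exchangeability, finishes the proof. □

**Theorem 6.** Put $\phi=\nabla_\theta s_{\theta^*}/\|\nabla_\theta s_{\theta^*}\|$. For fixed $t$, Taylor's formula and induction give $\theta_t=\theta^*+\sigma\delta_t+O(\sigma^2)$, uniformly in the data, where $\delta_0=0$ and
$$\delta_t=\delta_{t-1}+\eta\Big(\frac{\varepsilon_t}{S(X_t)}-\langle\phi(X_t),\delta_{t-1}\rangle\Big)\phi(X_t).$$
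The prediction error at $x$ is $\sigma S(x)\langle\phi(x),\delta_t\rangle+O(\sigma^2)$. Now $\langle\phi,\delta_t\rangle$ is the noise run $N_t$ with $u=v_0/S^2$. Equation 10 and parts (i) and (ii) of Theorem 1 did not use universality, so they apply to this kernel. Equation 10 gives the limit. Symmetrizing and using the inequality of arithmetic and geometric means gives the first bound and its equality case. Theorem 1(ii) gives the second. □
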